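# Pure equilibria in time-inconsistent mean-field stopping: A threshold for the common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the social planner in the time-inconsistent mean-field stopping problem of Yu and Yuan has to randomize. We study two-state populations with irreversible progress. The random fraction $p$ of unfinished agents who remain unfinished has density $(1-p)^{\alpha-1}$ times a smooth function that is positive at $p=1$. Let the discount function tend to zero and satisfy $\delta(1)<1$ and $\delta(k+1)<\delta(1)\delta(k)$ for all $k\ge1$, so that decreasing impatience fails. For $\alpha\notin\{4,6,8,\dots\}$, we prove that a pure equilibrium exists for every smooth positive reward if and only if $\alpha>2$. In the R&D example of Yu and Yuan with Beta$(1,\alpha)$ noise, we treat every $\alpha>0$: a pure equilibrium exists for all discount parameters if and only if $\alpha\ge2$. The proof writes the equilibrium condition as a relay equation of fractional order $\alpha$, and shows that above order two its sliding motions can be avoided.

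## 1 Introduction

A manager who supervises many parallel tasks has to decide when to close the project. Completed tasks stay completed, and the share completed in a period depends on a shock common to all of them. Under non-exponential discounting, she must also anticipate her own later decisions. Yu and Yuan [17] treat this problem as an example of their mean-field stopping theory. With a uniform shock and sufficiently strong future bias, they find that the unique equilibrium randomizes on an interval of states. The example supports their use of relaxed equilibria once decreasing impatience is dropped.

We ask how much of this conclusion is due to the uniform law. The answer depends on the likelihood of a period with almost no progress. Suppose that less than a fraction $\varepsilon$ of the remaining tasks is completed with probability of order $\varepsilon^\alpha$. The uniform law has $\alpha=1$. We show that the critical exponent is $\alpha=2$.

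### 1.1 Literature Review

Pure equilibria under decreasing impatience were studied by Huang and Nguyen-Huu [8]. In discrete time, Huang and Zhou [9] prove existence when $\delta(i)\delta(j)\le\delta(i+j)$, and give a two-state counterexample without this condition. General discount functions have mostly been handled through relaxed equilibria; see [3, 17] and, for later developments, [4, 16].

Atomless transitions sometimes allow a randomized equilibrium to be purified. Jaśkiewicz and Nowak [10] give such conditions under quasi-hyperbolic discounting. For stochastic games, He and Sun [7] remove public randomization when the kernel is decomposable and coarser. These arguments replace a randomized choice by a deterministic one with the same integrals against the kernel. That route is closed here, because for the Beta laws the transition operator is injective.

Our method is closer to relay feedback. For ordinary differential equations, it is classical that sliding motions of order at least three are unstable [1, 11] and that solutions may then be non-unique [12]. This is the source of our intuition. Sliding modes of integro-differential equations are studied in [13]. We use Popov's multiplier [14], and a local energy estimate in the spirit of the dead-core estimates of [2]. We know of no earlier link between these phenomena and the existence of pure equilibria.

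### 1.2 Our Contributions

First, for $\alpha>2$ not an even integer, we construct a pure equilibrium for every smooth positive reward and every strictly future-biased or present-biased discount function tending to zero (Theorem 3.1). Future bias includes all discount functions with strictly increasing impatience, to which [8, 9] do not apply.

Second, the threshold is sharp for every noise law in our class. If $\alpha\le2$ and $\delta(2)<\delta(1)^2<1$, then some smooth positive reward forces every equilibrium to randomize (Theorem 3.2).

Third, we determine exactly which Beta$(1,\alpha)$ laws guarantee a pure equilibrium in the example of [17] (Theorem 4.1). The exponents $4,6,8,\dots$ are settled for that example but remain open for general data.

Section 2 formulates the problem and Section 3 states the main results. Section 4 treats the R&D example. Proofs are collected in Section 5.

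## 2 Problem Formulation

### 2.1 Notations

We write $y^\pm=\max(\pm y,0)$, and extend functions on $[0,1]$ by zero to the left. Let
$$I^\alpha h(x)=\frac1{\Gamma(\alpha)}\int_{-\infty}^x(x-s)^{\alpha-1}h(s)\,ds,$$
let $I^0$ be the identity, and let $D^\alpha$ be the inverse of $I^\alpha$. We use the following standard facts [15].

The operator $D^\alpha$ is causal: $D^\alpha h$ on $(-\infty,x)$ depends only on $h$ there. On compactly supported functions it is the Fourier multiplier $(i\xi)^\alpha$. If $h$ vanishes near $x$, then
$$D^\alpha h(x)=\frac1{\Gamma(-\alpha)}\int_{-\infty}^x h(s)(x-s)^{-\alpha-1}ds,\tag{2.1}$$
which is zero for integer $\alpha$.

Put $d=\lceil\alpha\rceil-1$ and $\mathcal C^\alpha=C^{d,\alpha-d}$. Then $I^\alpha$ is bounded from $L^\infty(0,1)$ to $\mathcal C^\alpha(-\infty,1]$. Finally, for $0\le s<1$ and bounded, compactly supported $w$, Plancherel's formula gives
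$$\int w\,I^sw=\cos(\pi s/2)\,\|w\|^2_{\dot H^{-s/2}}.\tag{2.2}$$

### 2.2 Mean-field Stopping and Equilibria

Each agent is either unfinished or finished, and $\mu_k\in[0,1]$ is the unfinished share. Until the planner stops,
$$\mu_{k+1}=\mu_kp_{k+1},$$
where $p_{k+1}\in(0,1)$ is determined by $\mu_k$ and the common noise. Stopping at $\mu$ pays $r(\mu)$, and never stopping pays zero.

A policy is a Borel map $\phi:[0,1]\to[0,1]$ giving the probability of stopping. For $j\ge0$, put
$$f^j_\phi(\mu)=\sum_{k\ge1}\delta(j+k)\,\mathbb E^\mu\Big[r(\mu_k)\phi(\mu_k)\prod_{i=1}^{k-1}(1-\phi(\mu_i))\Big].$$
Thus $f_\phi:=f^0_\phi$ is the value of continuing, and $f^1_\phi$ is that value as assessed one period earlier.

**Definition 2.1** ([17, Section 2.3]). A policy $\phi$ is a *relaxed equilibrium* if $\phi=1$ on $\{f_\phi<r\}$ and $\phi=0$ on $\{f_\phi>r\}$. It is *pure* if it takes only the values $0$ and $1$.

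### 2.3 Standing Assumptions

**Assumption 1.** Given $\mu_k=\mu$, the variable $p_{k+1}$ has density $(1-p)^{\alpha-1}g(\mu,p)$. Here $\alpha>0$, $g\in C^\infty([0,1]^2)$, and $g(\mu,1)>0$ for all $\mu$.

**Assumption 2.** The reward $r$ belongs to $C^\infty([0,1])$. The discount function is nonincreasing, with $\delta(0)=1$ and $\delta(k)\to0$.

The dependence of $g$ on $\mu$ allows mean-field interaction. Write $Ph(\mu)=\mathbb E^\mu h(\mu_1)$. Then
$$f^j_\phi=P\big[\delta(j+1)r\phi+(1-\phi)f^{j+1}_\phi\big],\qquad |f^j_\phi|\le\delta(j+1)\|r\|_\infty.\tag{2.3}$$

We call $\delta$ *future biased* if $\delta(k+1)<\delta(1)\delta(k)$ for all $k\ge1$. We call it *present biased* if the reverse strict inequality holds for all $k\ge1$.

## 3 Main Results

Assumptions 1 and 2 are in force throughout.

**Theorem 3.1.** *Let $\alpha>2$ not be an even integer.*

1. *There is a relaxed equilibrium $\phi$ such that $\phi(\mu)\in\{0,1\}$ whenever $f^1_\phi(\mu)\ne\delta(1)r(\mu)$.*
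2. *If $r>0$ on $[0,1)$ and $\delta$ is future biased or present biased, there is a pure equilibrium.*

Part 1 needs no further condition on $\delta$. It confines randomization to states where the current self and the previous self are both indifferent.

**Theorem 3.2.** *Let $\alpha\le2$ and $\delta(2)<\delta(1)^2<1$. There are a smooth reward $r>0$ and a nonempty open interval on which every relaxed equilibrium satisfies $0<\phi<1$ almost everywhere.*

**Corollary 3.3.** *Let $\delta$ be future biased with $\delta(1)<1$, and let $\alpha\notin\{4,6,8,\dots\}$. A pure equilibrium exists for every smooth reward $r>0$ if and only if $\alpha>2$.*

**Remark 1.** Relaxed equilibria exist for every $\alpha$, by Lemma 5.2. Theorem 3.1 does not claim that all of them are pure. Its proof selects one by leaving intervals of randomization, and may change the planner's payoff in doing so.

## 4 An Example: R&D Project Announcement

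Following [17, Section 5.1], take $r(\mu)=1-\mu$ and $\delta(k)=K\beta^k$ for $k\ge1$, with $0<\beta<1$ and $1<K<1/\beta$. This discount function is future biased. We replace the uniform law of $p$ by the Beta$(1,\alpha)$ law, so that $g\equiv\alpha$. Set
$$a=\frac{1-K\beta}{1-K\beta/(\alpha+1)},\qquad b=\frac{1-\beta}{\alpha+1-\beta}.$$
For $\alpha=1$ these are the two thresholds of [17], where it is shown that no pure equilibrium exists if $K>2/((3-\beta)\beta)$.

**Theorem 4.1.**

1. *If $\alpha<1$, every relaxed equilibrium randomizes almost everywhere on a right neighborhood of $a$.*
2. *Let $1<\alpha<2$, fix $\beta$, and let $0<a'<b'<b$. If $K$ is close enough to $1/\beta$, every relaxed equilibrium randomizes almost everywhere on $[a',b']$. If also $a'<(\alpha-1)b$, each such equilibrium has infinitely many thresholds $a=x_1<x_2<\dots<a'$. It stops on $(0,x_1),(x_2,x_3),\dots$ and continues on $(x_1,x_2),(x_3,x_4),\dots$.*
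3. *If $\alpha\ge2$, a pure equilibrium exists for every $K$ and $\beta$.*

*Together with the case $\alpha=1$ from [17], this shows that a pure equilibrium exists for all $(K,\beta)$ if and only if $\alpha\ge2$.*

**Remark 2.** The two-threshold structure found in [17] is therefore sensitive to the noise. The accumulating thresholds in part 2 resemble Fuller's chattering [5], although they arise in a discrete-time equilibrium problem. At $\alpha=2$, the linear reward admits a pure equilibrium, while the reward of Theorem 3.2 does not.

## 5 Proofs

### 5.1 Preliminary Results

Put $\omega(\mu)=e^{-1/\mu}$ and $U_\phi=\omega\,(f_\phi-r)$.

**Lemma 5.1.** *There are a smooth function $c$, positive on $(0,1]$, and a Volterra operator $\mathcal L$ with smooth kernel such that*
$$\omega PW=I^\alpha(cW+\mathcal LW)\tag{5.1}$$
*for all bounded $W$. Moreover,*
$$U_\phi=I^\alpha v_\phi,\qquad v_\phi=\phi A_\phi+(1-\phi)B_\phi,\qquad A_\phi-B_\phi=c\,(\delta(1)r-f^1_\phi),\tag{5.2}$$
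*where the following hold.*

1. *On $(0,x]$, the functions $U_\phi,A_\phi,B_\phi$ depend only on the class of $\phi$ in $L^\infty(0,x)$.*
2. *Uniformly in $\phi$, the functions $A_\phi,B_\phi$ are bounded, and they are locally Hölder on $(0,1]$. They are locally Lipschitz, again uniformly, if $\alpha\ge1$.*
3. *If $\phi_n\to\phi$ weak-$*$, then $f_{\phi_n},A_{\phi_n},B_{\phi_n}$ converge locally uniformly on $(0,1]$, $v_{\phi_n}$ converges weak-$*$, and $U_{\phi_n}$ converges in $C^d[0,1]$, to the corresponding functions for $\phi$.*

*Proof.* We use the classical reduction of Abel equations [6]. We have
$$\omega PW(x)=\int_0^x(x-y)^{\alpha-1}G(x,y)W(y)\,dy,\qquad G(x,y)=\omega(x)x^{-\alpha}g(x,y/x).$$
The kernel $G$ is smooth on $\{0\le y\le x\le1\}$, with bounded derivatives. For an integer $n>\alpha$,
$$I^{n-\alpha}(\omega PW)(x)=\int_0^x(x-y)^{n-1}\tilde G(x,y)W(y)\,dy,$$
where
$$\tilde G(x,y)=\frac1{\Gamma(n-\alpha)}\int_0^1(1-t)^{n-\alpha-1}t^{\alpha-1}G(y+t(x-y),y)\,dt$$
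is smooth. Differentiating $n$ times gives (5.1) with $c(x)=\Gamma(\alpha)G(x,x)$.

Since $\omega r$ vanishes to infinite order at $0$, the function $\varrho=D^\alpha(\omega r)$ is smooth. With $W_\phi=\delta(1)r\phi+(1-\phi)f^1_\phi$, formula (5.2) holds for
$$A_\phi=c\,\delta(1)r+\mathcal LW_\phi-\varrho,\qquad B_\phi=c f^1_\phi+\mathcal LW_\phi-\varrho .$$
Assertion 1 holds because $\mu_k$ decreases and has a density. Assertion 2 holds because (2.3) and (5.1) bound $\omega f^j_\phi$ in $\mathcal C^\alpha$.

For assertion 3, extract locally uniform limits $F^j$ of all the $f^j_{\phi_n}$. They satisfy (2.3) with the policy $\phi$. Taking suprema over $(0,1]$,
$$\|F^j-f^j_\phi\|_\infty\le\|F^{j+1}-f^{j+1}_\phi\|_\infty\le\cdots\le2\delta(j+k)\|r\|_\infty\to0 .$$
The remaining convergences follow from the formulas above and the Arzelà–Ascoli theorem. ∎

Call $\phi$ a *solution* if it satisfies Definition 2.1 almost everywhere. By Lemma 5.1, weak-$*$ limits of solutions are solutions.

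A solution becomes an equilibrium after a change on a null set, and the new values can be taken in $\{0,1\}$. Indeed, such a change does not affect any $f^j_\phi$ on $(0,1]$. At the absorbing state we set $\phi(0)=\mathbf 1_{\{r(0)\ge0\}}$.

**Lemma 5.2.** *Let $\psi$ be a policy, $x_0\in[0,1)$, and $h\in C[0,1]$. There is a policy $\phi$, equal to $\psi$ on $[0,x_0]$, such that a.e. on $(x_0,1)$,*
$$\phi=1\ \text{ on }\{U_\phi+h<0\},\qquad \phi=0\ \text{ on }\{U_\phi+h>0\}.$$
*In particular, solutions exist.*

*Proof.* Let $\phi_n=\psi$ on $[0,x_0]$ and $\phi_n=1$ on $(x_0,x_0+1/n]$. For larger $x$, let $\phi_n(x)$ be the indicator of $(U_{\phi_n}+h)(x-1/n)\le0$. Causality makes this recursion well defined. By Lemma 5.1(3), any weak-$*$ limit point has the required property. ∎

### 5.2 A Local Energy Estimate

The next lemma is the point at which $\alpha>2$ enters.

**Lemma 5.3.** *If $\alpha>2$, there is a nonzero $\kappa\in C^\infty(-\infty,0]$, vanishing on $(-\infty,-1]$, such that*
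$$\kappa(0)=0,\qquad Q(\kappa):=\int_{-\infty}^0\kappa'\,D^\alpha\kappa=0 .$$

*Proof.* For $\vartheta\in(0,\pi/2)$, let $\lambda=e^{i\vartheta}$ and $h_\vartheta(t)=\operatorname{Im}e^{\lambda t}$. We have $D^\alpha e^{\lambda t}=\lambda^\alpha e^{\lambda t}$ and
$$\lambda^\alpha=c_\vartheta+\lambda\,\frac{\sin\alpha\vartheta}{\sin\vartheta}$$
with $c_\vartheta$ real. Since $h_\vartheta(0)=0$, it follows that
$$Q(h_\vartheta)=\frac{\sin\alpha\vartheta}{\sin\vartheta}\int_{-\infty}^0(h_\vartheta')^2 .$$
For $\alpha>2$, this is positive at some $\vartheta_1$ and negative at some $\vartheta_2$.

Multiply $h_\vartheta$ by $\chi(t/L)$, where $\chi$ is smooth, equals $1$ near $0$, and vanishes on $(-\infty,-1]$. By exponential decay, both signs persist for a large fixed $L$. Hence $Q$ vanishes at an intermediate $\vartheta$. Rescaling the support completes the proof. ∎

When $\alpha>2$, fix such a $\kappa$ and write $\kappa_\varepsilon(t)=\varepsilon^\alpha\kappa(t/\varepsilon)$.

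**Lemma 5.4.** *Let $\alpha>1$ not be an even integer, and let $M\ge1$. There is $\eta>0$ with the following property.*

*Let $y$ be supported in $[-4,4]$, with $\|y\|_{\mathcal C^\alpha}\le M$ and $\|y\|_\infty\le\eta$. Suppose $w=D^\alpha y$ is a bounded function on $(-2,2)$. Let $\bar A,\bar B$ be $M$-Lipschitz on $[-2,2]$, with $\bar A\bar B<0$ and $1/M\le|\bar A|,|\bar B|\le M$. Consider the relay law*
$$w=\bar A\ \text{ a.e. on }\{y<0\},\qquad w=\bar B\ \text{ a.e. on }\{y>0\}.\tag{5.3}$$

*(i) If (5.3) holds on $(-2,2)$, then $y=0$ on $[-1,1]$.*

*(ii) If $\alpha>2$ and $y=\kappa_\varepsilon$ on $(-\infty,0]$ for some $\varepsilon>0$, then (5.3) cannot hold on $(0,2)$.*

*Proof.* We argue by contradiction. In case (i), take $t_0\in[-1,1]$ with $y(t_0)\ne0$. In case (ii), take $t_0=0$. Put $J_s=(t_0-s,t_0+s)$ and $X(s)=\int_{J_s}|y|$.

Fix $N>\alpha+2$, to be chosen large depending only on $\alpha$. Below, constants $C$ depend on $\alpha,M,N,\kappa$. Exponents $q$ may change from line to line but depend **only on $\alpha$**.

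**Step 1: Choice of scale.** We have $X(s)>s^N$ for some $s>0$. In case (ii) this holds at $s=\varepsilon$, because $X(\varepsilon)\ge\varepsilon^{\alpha+1}\|\kappa\|_{L^1}$ and $\varepsilon$ is small when $\eta$ is. Let $R$ be the largest solution of $X(R)=R^N$. Then
$$R\le(8\eta)^{1/N},\qquad X(s)\le\min(s^N,8\eta)\quad(s\ge R),\tag{5.4}$$
and $R>\varepsilon$ in case (ii).

Take rescaled smooth cutoffs with values in $[0,1]$. Let $\chi_1$ equal $1$ on $J_{3R}$ and be supported in $J_{4R}$. Let $\chi$ equal $1$ on $J_R$ and be supported in $J_{2R}$. Set $y_1=\chi_1y$ and $z=\chi y$.

On $J_{2R}$ we have $w_1:=D^\alpha y_1=w-\sigma$, where $\sigma=D^\alpha(y-y_1)$. By (2.1) and (5.4),
$$|\sigma|+|\sigma'|\le C\sum_{j\ge0}(2^jR)^{-\alpha-2}\min\big((2^{j+1}R)^N,8\eta\big)\le C\eta^{1-(\alpha+2)/N}.$$
For small $\eta$ this is at most $1/(2M)$. Hence
$$\Phi=(\bar B-\sigma)y^+-(\bar A-\sigma)y^-$$
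does not change sign, and $|y|/(2M)\le|\Phi|\le C|y|$. Where (5.3) holds, we have almost everywhere
$$w_1y=\Phi,\qquad w_1y'=\Phi'+O(|y|).\tag{5.5}$$

**Step 2: A first Sobolev bound.** We know that $\|y_1\|_{L^1}\le CR^N$ and $\|y_1\|_{\mathcal C^\alpha}\le CR^{-q}$. The inhomogeneous Littlewood–Paley blocks therefore satisfy
$$2^{j\alpha}\|\Delta_jy_1\|_{L^2}^2\le2^{j\alpha}\|\Delta_jy_1\|_{L^1}\|\Delta_jy_1\|_{L^\infty}\le CR^{N-q}.$$
Also $\|y_1\|_{H^d}\le CR^{-q}$, and $d>\alpha/2$. So the blocks with $j\ge C\log(1/R)$ contribute at most $CR^N$ to $\|y_1\|^2_{H^{\alpha/2}}$. Summing over the other blocks gives
$$\|y_1\|^2_{H^{\alpha/2}}\le CR^{N-q}.\tag{5.6}$$

We also use the bounds
$$\|\chi h\|_{H^{\alpha/2}}+\|[D^\alpha,\chi]h\|_{H^{1-\alpha/2}}\le CR^{-q}\|h\|_{H^{\alpha/2}}.\tag{5.7}$$
They follow from the inequalities of Peetre and Young, together with
$$|(i\xi)^\alpha-(i\xi')^\alpha|\le C\langle\xi-\xi'\rangle^\alpha\langle\xi'\rangle^{\alpha-1}.$$

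**Step 3: A gain of half a derivative.** Since $z\in\mathcal C^\alpha$ has compact support and $\alpha>1$, we have $z\in H^{(\alpha+1)/2}$. Plancherel's formula gives
$$\sin(\pi\alpha/2)\,\|z\|^2_{\dot H^{(\alpha+1)/2}}=\langle D^\alpha z,z'\rangle=\int\chi w_1z'+\big\langle[D^\alpha,\chi]y_1,z'\big\rangle .$$
The last term is $O(R^{N-q})$ by (5.6) and (5.7).

In case (i), (5.5) and an integration by parts give
$$\Big|\int\chi w_1z'\Big|\le CR^{-1}X(2R)\le CR^{N-1}.$$
In case (ii), the same bound holds for the integral over $t>0$, because $\Phi(0)=0$. By causality, the integral over $t<0$ equals $Q(\kappa_\varepsilon)=0$.

As $\sin(\pi\alpha/2)\ne0$, we obtain $\|z\|^2_{H^{(\alpha+1)/2}}\le CR^{N-q}$. Put $\gamma=N/(\alpha+2)$ and split the frequencies at $\Lambda=R^{-\gamma}$. This yields
$$\|z\|^2_{H^{\alpha/2}}\le C\Lambda^{\alpha+1}\|z\|_{L^1}^2+C\Lambda^{-1}\|z\|^2_{H^{(\alpha+1)/2}}\le CR^{N+\gamma-q}.\tag{5.8}$$

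**Step 4: Conclusion.** By (5.6)–(5.8),
$$\Big|\int\chi^2w_1y\Big|=|\langle D^\alpha y_1,\chi z\rangle|\le CR^{N+\gamma/2-q}.$$
By (5.5), the left side is at least $R^N/(2M)$ in case (i), and at least $R^N/(2M)-C\varepsilon^{\alpha+1}$ in case (ii).

In case (ii) we claim that $\varepsilon^{\alpha+1}\le C\|z\|^2_{\dot H^{\alpha/2}}$. Since $\kappa$ is not a polynomial on $(-1,0)$, there is $h\in C_c^\infty(-1,0)$ with $\int\kappa\,h^{(d+1)}\ne0$. The function $\tilde z(t)=\varepsilon^{-\alpha}z(\varepsilon t)$ equals $\kappa$ on $(-1,0)$. Testing it against $h^{(d+1)}\in\dot H^{-\alpha/2}$ bounds
$$\|\tilde z\|^2_{\dot H^{\alpha/2}}=\varepsilon^{-\alpha-1}\|z\|^2_{\dot H^{\alpha/2}}$$
from below, which proves the claim.

By (5.8), both cases now give $R^N\le CR^{N+\gamma/2-q}$. Choose $N$ so that $\gamma/2>q$, and then choose $\eta$ small. This contradicts (5.4). ∎

### 5.3 Existence of Pure Equilibria

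A *relay system* consists of bounded functions $v,A,B$, with $A,B$ locally Lipschitz on $(0,1]$, such that $U=I^\alpha v$ satisfies $v=A$ a.e. on $\{U<0\}$ and $v=B$ a.e. on $\{U>0\}$. For $\alpha\ge1$, every solution defines one through (5.2).

We say that relay systems *converge* if their bounds and local Lipschitz constants are uniform, $A_n,B_n$ converge locally uniformly, and $v_n$ converges weak-$*$.

If $U$ vanishes near $x$, then (2.1) gives a smooth version of $v$ near $x$. We call such an $x$ a *sliding point* if this version satisfies $(A-v)(B-v)<0$ at $x$.

**Lemma 5.5.** *Let $\alpha>1$ not be an even integer, and let relay systems $(v_n,A_n,B_n)$ converge to $(v,A,B)$. Let $x_0\in(0,1)$ be a density point of $\{U=0\}$ and a Lebesgue point of $v$, with $(A-v)(B-v)<0$ at $x_0$. Then some fixed neighborhood of $x_0$ consists of sliding points of the $n$-th system for all large $n$.*

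*Proof.* Let $Z$ be the set of non-isolated zeros of $U$. It differs from $\{U=0\}$ by a countable set. By Rolle's theorem, all derivatives of $U$ up to order $d$ vanish on $Z$. Hence
$$|U(x)|\le C\operatorname{dist}(x,Z)^\alpha=o(|x-x_0|^\alpha).\tag{5.9}$$

Fix $\zeta\in C_c^\infty(-4,4)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-3,3]$. For small $\rho>0$, put
$$\tilde U(t)=\rho^{-\alpha}U(x_0+\rho t),\qquad y=\zeta\tilde U,\qquad \tau=D^\alpha\big((1-\zeta)\tilde U\big).\tag{5.10}$$
On $(-2,2)$ we have $D^\alpha y=v(x_0+\rho\,\cdot)-\tau$.

Let $\rho\to0$. By (5.9), $\|y\|_\infty\to0$. The top-order Hölder seminorm is scale invariant, so $\|y\|_{\mathcal C^\alpha}$ stays bounded. By (2.1), (5.9) and dominated convergence,
$$\sup_{[-2,2]}|\tau'|\le C\int_{-\infty}^{-3}|\tilde U(s)|\,|s|^{-\alpha-2}ds\to0 .$$
Testing the equation for $y$ against a fixed bump function shows that $\tau\to v(x_0)$ uniformly on $[-2,2]$.

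Define $y_n,\tau_n$ from $U_n$ in the same way. For fixed $\rho$, we have $y_n\to y$ uniformly and $\tau_n\to\tau$ in $C^1[-2,2]$. So for small $\rho$ and then large $n$, the levels
$$\bar A=A_n(x_0+\rho\,\cdot)-\tau_n,\qquad\bar B=B_n(x_0+\rho\,\cdot)-\tau_n$$
and the function $y_n$ satisfy the hypotheses of Lemma 5.4. The constant $M$ is independent of $\rho$, and $\|y_n\|_\infty$ is as small as we wish.

Thus $y_n=0$ on $[-1,1]$. By (2.1), $|D^\alpha y_n|\le C\|y_n\|_\infty<1/M$ on $[-\frac12,\frac12]$. There $v_n$ lies strictly between $A_n$ and $B_n$. ∎

**Lemma 5.6.** *Let $\alpha>2$ not be an even integer, and let $x_0$ be a sliding point of a solution $\phi$. There is a solution $\psi$, equal to $\phi$ on $[0,x_0]$, for which $x_0$ is not a sliding point.*

*Proof.* For small $\varepsilon$, let
$$e_\varepsilon(x)=(D^\alpha\kappa)\big((x-x_0)/\varepsilon\big)\mathbf 1_{[x_0-\varepsilon,x_0]}(x),\qquad h_\varepsilon=I^\alpha e_\varepsilon .$$
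Then $h_\varepsilon(x)=\kappa_\varepsilon(x-x_0)$ for $x\le x_0$, and $h_\varepsilon\to0$ uniformly. Let $\psi_\varepsilon$ be the extension of $\phi|_{[0,x_0]}$ given by Lemma 5.2 with $h=h_\varepsilon$. Along a sequence $\varepsilon\to0$, it converges weak-$*$ to a solution $\psi$ that agrees with $\phi$ on $[0,x_0]$.

Suppose that $U_\psi=0$ on $[x_0-4\rho,x_0+4\rho]$ for some $\rho>0$, which we may decrease. Apply (5.10) to
$$U_{\psi_\varepsilon}+h_\varepsilon=I^\alpha(v_{\psi_\varepsilon}+e_\varepsilon),$$
obtaining $y_\varepsilon$ and $\tau$. For $\varepsilon<\rho$, we have $y_\varepsilon=\kappa_{\varepsilon/\rho}$ on $(-\infty,0]$. By (2.1), $\tau=v_\psi(x_0+\rho\,\cdot)$ on $[-2,2]$, independently of $\varepsilon$.

On $(0,2)$, the law (5.3) holds with the levels $(A_{\psi_\varepsilon}-v_\psi)(x_0+\rho\,\cdot)$ and $(B_{\psi_\varepsilon}-v_\psi)(x_0+\rho\,\cdot)$. By causality, their values at $0$ are $(A_\phi-v_\phi)(x_0)$ and $(B_\phi-v_\phi)(x_0)$, which have opposite signs. The levels are uniformly Lipschitz. So for a small fixed $\rho$, the bounds in Lemma 5.4 hold with $M$ independent of $\varepsilon$.

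But $\|y_\varepsilon\|_\infty\to0$, which contradicts Lemma 5.4(ii). Hence $U_\psi$ does not vanish on any neighborhood of $x_0$. ∎

**Proof of Theorem 3.1.** Start from any solution and visit the points $1/n,2/n,\dots,(n-1)/n$ in order. Apply Lemma 5.6 whenever the current point is sliding. By causality, later changes do not affect the status of earlier points. We obtain a solution $\phi_n$ with no sliding point on this grid.

Let $\phi$ be a weak-$*$ limit point of $(\phi_n)$. It is a solution. Suppose that $\{0<\phi<1,\ A_\phi\ne B_\phi\}$ has positive measure. Almost every point of this set satisfies the hypotheses of Lemma 5.5. Along the subsequence, the $\phi_n$ then have a fixed interval of sliding points. This interval meets the grid for large $n$, a contradiction. Part 1 follows from (5.2), after a change on a null set.

For part 2, let $\mu\in(0,1)$ satisfy $f_\phi(\mu)=r(\mu)>0$. Write $f_\phi(\mu)=\sum_{k\ge1}\delta(k)\pi_k$, where the expectations $\pi_k$ are nonnegative and not all zero. Then
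$$\delta(1)r(\mu)-f^1_\phi(\mu)=\sum_{k\ge1}\big(\delta(1)\delta(k)-\delta(k+1)\big)\pi_k\ne0 .$$
So $\phi$ is pure on $(0,1)$, and its values at the endpoints can be taken pure as well. ∎

### 5.4 Necessity of Randomization

**Proof of Theorem 3.2.**

**Step 1: The reward.** Differentiation under the integral gives
$$\|(Ph)^{(k)}\|_\infty\le\|h^{(k)}\|_\infty+C_k\|h\|_{C^{k-1}}.$$
So $\|P^nh\|_{C^k}$ grows at most polynomially in $n$, and
$$r_0=\sum_{n\ge0}\delta(1)^nP^n\big[(\tfrac12-\mu)^3\big]$$
is smooth. It is positive on $[0,\frac12]$ and satisfies $\delta(1)Pr_0-r_0=(\mu-\frac12)^3$. Choose a smooth $r>0$ that agrees with $r_0$ on a neighborhood of $[0,\frac12]$.

Let $\phi$ be an equilibrium. Near $0$ we have $f_\phi(\mu)\le\delta(1)\sup_{[0,\mu]}r<r(\mu)$, so $\phi=1$ there. As long as $\phi=1$, we have $f_\phi-r=(\mu-\frac12)^3$. By continuity, $\phi=1$ on $(0,\frac12)$.

**Step 2: The local equation.** Use the variable $t=\mu-\frac12\in[0,\ell]$, and let all integral operators start at $t=0$. The small number $\ell$ and all constants will be independent of $\phi$.

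Put $\Delta=A_\phi-B_\phi$ and $m=(1-\phi)\Delta$. Then
$$\Delta(0)=c(\tfrac12)\big(\delta(1)^2-\delta(2)\big)Pr(\tfrac12)>0 .$$
By (5.1),
$$U:=U_\phi=\omega t^3-I^\alpha(1+\mathcal M)m,$$
where $\mathcal Mm=\mathcal L(m/c)$ is a Volterra operator with smooth kernel.

Let $m^*=(1+\mathcal M)^{-1}D^\alpha(\omega t^3)$. The function $D^\alpha(\omega t^3)$ is $t^{3-\alpha}$ times a smooth function that is positive at $0$. Thus $m^*\in C^1$, and for some $c_0>0$,
$$m^*\sim c_0t^{3-\alpha},\qquad (m^*)'\sim c_0(3-\alpha)t^{2-\alpha}\qquad(t\downarrow0).$$
For small $\ell$, the function $m^*$ is increasing and $0<m^*<\Delta/2$ on $(0,\ell]$. With $w=m^*-m$,
$$U=I^\alpha(1+\mathcal M)w,\qquad w=m^*\text{ on }\{U<0\},\qquad w=m^*-\Delta\text{ on }\{U>0\}.$$
It suffices to prove that $w=0$ a.e., since then $1-\phi=m^*/\Delta\in(0,1)$.

**Step 3: Positivity.** Fix $0\le s<1$. For $x\le\ell$, write $\|h\|_*=\|h\mathbf 1_{(0,x)}\|_{\dot H^{-s/2}}$. Integration by parts and Young's inequality give
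$$\|\mathcal Mw\|_*\le C\|\mathcal Mw\|_{L^2(0,x)}\le C\|I^1w\|_{L^2(0,x)}\le C\ell^{1-s/2}\|w\|_* .$$
By (2.2), for small $\ell$,
$$\int_0^xw\,I^s(1+\mathcal M)w\ge\tfrac12\cos(\pi s/2)\|w\|_*^2 .\tag{5.11}$$
If $\alpha<1$, take $s=\alpha$. Since $wU\le0$, we get $w=0$.

**Step 4: The case $1\le\alpha\le2$.** Put $\Psi=m^*U^-+(\Delta-m^*)U^+$. Integration by parts gives
$$\int_0^xwU'+\Psi(x)\le\int_0^x(m^*)'U^-+C\int_0^x\Psi .$$
If $\alpha<2$, the first integral is nonnegative by (5.11) with $s=\alpha-1$, and we set $V=0$. If $\alpha=2$, set $V=I^1w$. Then $U'=V+I^1\mathcal Mw$ and $|\mathcal Mw|\le C\sup_{[0,x]}|V|$ on $[0,x]$. So the first integral is at least $\frac12V(x)^2-C\ell\sup_{[0,x]}V^2$.

In both cases, $E(x)=\sup_{[0,x]}(\Psi+\frac12V^2)$ satisfies
$$(1-C\ell)E(x)\le\int_0^x(m^*)'U^- .$$
Let $S=\sup_{(0,\ell]}U^-(t)/t$, which is finite because $U$ is Lipschitz. We have $E\ge m^*U^-$, and
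$$\frac{\int_0^xt\,(m^*)'(t)\,dt}{x\,m^*(x)}\to\frac{3-\alpha}{4-\alpha}\le\frac23\qquad(x\downarrow0).$$
For small $\ell$ it follows that $S\le\frac34S$. Hence $S=0$, $E=0$ and $U=0$. Injectivity of $I^\alpha(1+\mathcal M)$ gives $w=0$. ∎

Corollary 3.3 follows from Theorems 3.1 and 3.2.

### 5.5 Proof of Theorem 4.1

Here $P=\Gamma(\alpha+1)\mu^{-\alpha}I^\alpha$, $f^1_\phi=\beta f_\phi$, and $r=P[1-(\alpha+1)\mu]$. We change the positive weight, putting $u=f_\phi-r$ and $U=\mu^\alpha u/\Gamma(\alpha+1)$. Then $U=I^\alpha v$ with $v=\phi A+(1-\phi)B$, where
$$A=(\alpha+1-K\beta)\mu-(1-K\beta),\qquad B=B_0+\beta u,\qquad B_0=(\alpha+1-\beta)(\mu-b).$$
Note that $A-B=\beta(Kr-f_\phi)$. Properties 1–3 of Lemma 5.1, and hence Lemma 5.2, hold for this $U$ as well.

The function $U^0=I^\alpha A$ is a positive multiple of $\mu^\alpha(\mu-a)$, and $A>0$ on $[a,1]$. As in Step 1 of Section 5.4, every solution stops a.e. on $(0,a)$, and $U=U^0$ on $[0,a]$.

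**Part 1.** Start the integrals at $a$. Then $U=I^\alpha w$, where
$$w=m^*-(1-\phi)(A-B),\qquad m^*=I^{1-\alpha}(U^0)'.$$
Just to the right of $a$ we have $0<m^*<A-B$, because $m^*(a)=0$ and $(A-B)(a)=\beta(K-1)r(a)>0$. Thus $wU\le0$ there, and (2.2) gives $w=0$. So $1-\phi=m^*/(A-B)\in(0,1)$.

**Part 2, randomization.** First consider any solution for the limiting parameter $K=1/\beta$. Then $A=\alpha\mu$, and $u\le\mu$ because $f_\phi\le1$. By (2.2), $\int_0^xvU'=\int_0^xv\,I^{\alpha-1}v\ge0$. Also
$$vU'=-A(U^-)'+B(U^+)',\qquad u(U^+)'=\tfrac12(uU^+)'+\frac{\alpha u}{2\mu}U^+ .$$
Integrating by parts and using $B_0'>\alpha\beta/2$, we obtain
$$\alpha xU^-(x)\le\alpha\int_0^xU^-+\big(B_0(x)+\tfrac\beta2u(x)\big)U^+(x).\tag{5.12}$$
This fails at a positive maximum of $U^-$, since $U^-(0)=0$. So $u\ge0$.

Now (5.12) shows that at each $x\in(0,b)$, either $u(x)=0$ or $u(x)\ge-2B_0(x)/\beta>0$. Since $u$ is continuous and $u\le\mu$, we get $u=0$ on $(0,b)$. Hence $v=0$ and $A>0>B$ there, so every point of $(0,b)$ is sliding.

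Take any $K_n\uparrow1/\beta$ and any equilibria $\phi_n$. The continuation value is linear in $K$. So by Lemma 5.1, a subsequence of the relay systems converges to that of a solution for $K=1/\beta$. By Lemma 5.5 and compactness, all points of $[a',b']$ are sliding for large $n$ along this subsequence. This proves the first assertion.

**Part 2, thresholds.** Let $m\ge0$ be bounded, and Lipschitz on a left neighborhood of $x$ with $m(x-)=0$. Marchaud's formula [15] gives
$$(I^\alpha m)''(x-)=\frac1{\Gamma(\alpha-2)}\int_0^xm(t)(x-t)^{\alpha-3}dt\le0 .\tag{5.13}$$
The point $x_1=a$ is a simple zero of $U\in C^1$. Suppose that $x_k<a'$ is a simple zero, and let $x=x_{k+1}\le a'$ be the next zero.

If $U>0$ on $(x_k,x)$, apply (5.13) to $m=v-B_0$. This function equals $\beta u$ where $u>0$, and $\phi\beta(K-1)r$ elsewhere. We obtain
$$U''(x-)\le(I^\alpha B_0)''(x)<0,$$
where the last inequality is equivalent to $x<(\alpha-1)b$.

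If $U<0$ on $(x_k,x)$, apply (5.13) to $m=A-v=(1-\phi)\beta(Kr-f_\phi)$. This is nonnegative on $[0,x]$, because $f_\phi\le K\beta$ and $b<1-\beta$. We obtain $U''(x-)\ge(U^0)''(x)>0$.

In either case, $U'(x)=0$ would give $U$ the wrong sign just to the left of $x$. So $x$ is a simple zero, and in particular $x<a'$. Induction completes the proof.

**Part 3.** Theorem 3.1 applies unless $\alpha=n=2k$ is an even integer. In that case $U^{(n)}=v$. Call $x$ *flat* if $U^{(j)}(x)=0$ for all $j<n$. All but countably many zeros of $U$ are flat, and no point of $(0,a]$ is flat.

On $\{U=0\}$ we have $v=0$ a.e., while $A\ge B=B_0>0$ on $\{U=0\}\cap(b,1)$. The latter set is therefore null. It suffices to find a solution with countably many flat points in $(a,b)$.

Near a flat point of $(a,b)$ we have $A>0>B$. If $n=2$, the energy $\mathcal H=AU^--BU^++\frac12(U')^2$ satisfies $|\mathcal H'|\le C\mathcal H$ there. By Gronwall's lemma, the flat set is open and closed in $(a,b)$. It contains no points near $a$, so it is empty.

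Now let $n\ge4$, fix $b'<b$, and let $x_0\in(a,b']$ be flat. We show that the solution can be changed after $x_0$ so that $(x_0,x_0+\ell]$ contains no flat point, with $\ell>0$ independent of $x_0$ and of the solution.

Apply Lemma 5.2 with $h=\varepsilon((x-x_0)^+)^{n-1}$, and write $Y=U+h$ for the new policy. For small $\ell$, uniformly in $\varepsilon$, we have $A\ge\theta$ and $B\le-\theta$ on $[x_0,x_0+\ell]$, for some $\theta>0$. On this interval put
$$\Psi=AY^--BY^+=-YY^{(n)}\ge\theta|Y|,$$
$$S_j=(-1)^jY^{(j)}Y^{(n-1-j)},\qquad T_j=(-1)^jY^{(j)}Y^{(n-j)},$$
$$\mathcal H=\Psi-\sum_{j=1}^{k-1}T_j-\tfrac12T_k,\qquad \mathcal G=-\sum_{j=0}^{k-1}\big(k-j-\tfrac12\big)S_j .$$
Using $S_j'=T_j-T_{j+1}$ and $T_0=-\Psi$, direct differentiation gives an energy identity and a Pohozaev-type identity:
$$\mathcal H'=A'Y^--B'Y^+,\qquad \mathcal G'=\big(k+\tfrac12\big)\Psi-\mathcal H .$$
Because $n\ge4$, both $\mathcal H$ and $\mathcal G$ vanish at $x_0$. Let $X(x)=\int_{x_0}^x\Psi$, which is positive for $x>x_0$. Then $|\mathcal H|\le CX$, and hence $\mathcal G\ge X$ for small $\ell$.

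We need a lower bound on $X$ that is uniform in $\varepsilon$. Put $F=X^{1/(n+1)}$ and $\rho(x)=\max_{j<n}|Y^{(j)}(x)|^{1/(n-j)}$. The bound $X\le\mathcal G\le C\rho^{n+1}$ gives $F\le C\rho$. Since $Y^{(n)}$ is bounded, Taylor's formula gives
$$\int_x^{x+s}|Y|\ge c_1\max_{j<n}|Y^{(j)}(x)|s^{j+1}-Cs^{n+1}\ge s^{n+1}$$
whenever $s$ is at most a small constant times $\rho(x)$. So there are $c_2,c_3>0$ such that
$$F(x+c_2F(x))\ge(1+c_3)F(x)$$
as long as $x+c_2F(x)\le x_0+\ell$.

Starting at any $t_0>x_0$, iterate $t_{i+1}=t_i+c_2F(t_i)$. For $t_0\le x\le x_0+\ell$, let $t_i$ be the last iterate not exceeding $x$. Summing the geometric series gives $x-t_0\le CF(t_i)\le CF(x)$. Letting $t_0\downarrow x_0$,
$$\mathcal G(x)\ge X(x)\ge c_4(x-x_0)^{n+1},$$
with $c_4>0$ independent of $\varepsilon$.

Let $\varepsilon\to0$ along a weak-$*$ convergent sequence of policies. The derivatives of $Y$ up to order $n-1$ converge uniformly on $(x_0,x_0+\ell]$. The limit is therefore a solution with no flat point in that interval.

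Apply this change at the first flat point in $(a,b)$, then at the first flat point after it, and so on. Either the procedure ends, or the chosen points increase to $b$. In the second case, pass to the weak-$*$ limit. The resulting solution has countably many flat points in $(a,b)$, and yields a pure equilibrium. ∎
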